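# On Gene Tree Estimators That Make ASTRAL Consistent at Every Sequence Length under the Jukes–Cantor Model, With or Without a Molecular Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.**—Summary methods build a species tree from gene trees that are often estimated from short alignments. Roch and Warnow proved that, under a strict molecular clock, certain methods that estimate every triplet separately are statistically consistent at all sequence lengths. Without a clock they needed long sequences, and they left open the case of gene trees estimated on the full set of species. We remove all three restrictions. Under the multi-species coalescent and the Jukes–Cantor model, with arbitrary rate variation across genes and lineages, we construct a randomized estimator of the full gene tree with two properties. It converges to the true gene tree as the sequence length grows, and it makes ASTRAL consistent at every fixed length, even one site. Our bound on the length needed for gene tree accuracy is exponential in the size of the tree. Under a strict clock and any stationary reversible substitution model, a second estimator runs in polynomial time and makes ASTRAL, NJst and STAR consistent at every length. It recovers a gene tree with distinct node heights from a number of sites polynomial in the number of species and the inverse separation between nodes. Both estimators are theoretical constructions. [coalescent-based methods; gene tree estimation error; incomplete lineage sorting; molecular clock; statistical consistency; summary methods]

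Incomplete lineage sorting causes gene trees to differ from one another and from the species tree. Summary methods such as ASTRAL (Mirarab et al. 2014), NJst (Liu and Yu 2011) and STAR (Liu et al. 2009) account for this. Given true gene trees, they are statistically consistent under the multi-species coalescent (see also Allman et al. 2013, 2018). However, recombination limits the length of a locus, so gene tree estimation error (GTEE) does not disappear as more loci are collected.

Roch and Warnow (2015) studied consistency when the number of genes grows and the sequence length ℓ stays fixed. Their main result (Theorem 1 and Corollary 1 there) assumes a strict clock and the Jukes–Cantor model. It shows that ℓ = 1 suffices if each rooted triplet is estimated from its own three sequences. Without a clock, their Theorem 3 requires bounded rates, and a length ℓ that grows as the species tree becomes deeper or its shortest branch shrinks. They identified gene trees estimated on all the species, which is what standard methods take as input, as an open and harder case.

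Later work on that case was negative. For every fixed ℓ, ASTRAL applied to maximum likelihood gene trees can converge to the wrong tree under a two-state model without a clock (Roch et al. 2019). Positive results are available when a model of GTEE is postulated rather than derived from sequence evolution (Steel and Rodrigo 2008; Zhang and Mirarab 2022). The species tree can also be recovered from short loci by methods that bypass gene trees (Chifman and Kubatko 2014; Dasarathy et al. 2015, 2022; Allman et al. 2019). In particular, CASTER (Zhang et al. 2025) does so under rate variation across genes and lineages.

These results leave open whether the two-step approach is itself at fault. We therefore ask for a gene tree estimator that sees one alignment, knows no model parameters, returns a binary tree on all n species, and has both of the following properties:

1. As ℓ grows, it returns the true gene tree with probability tending to 1.
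2. For every fixed ℓ ≥ 1 and every species tree, an unmodified summary method applied to its output is consistent.

The difficulty is to obtain both at once. It is not enough to make the bias small for large ℓ, because the signal from a short branch of the species tree can be smaller still. The bias has to cancel exactly.

We give what are, to our knowledge, the first such estimators. Under the Jukes–Cantor model without a clock, we obtain both properties for ASTRAL, with no bounds on branch lengths or rates (Theorem 3). Under a strict clock, we obtain them for ASTRAL, NJst and STAR with a polynomial-time estimator (Theorem 2). There, property 1 holds for gene trees with distinct node heights, an event of probability 1. The main part of the clock estimator is as follows:

- **Step 1:** Build a draft tree, using tests of whether two pairs of sequences are equally similar.
- **Step 2:** Run extra tests until every two internal nodes of the draft have been compared equally often.
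- **Step 3:** Repeat the tests on fresh sites. Use the outcomes to compute a signed weight whose mean is exactly zero if the draft is wrong, and let this weight decide how likely the draft is to be returned.

The output is then either the true gene tree or a uniformly random tree, with odds that depend only on the set of node heights. Without a clock, we arrange instead that the output has the law of the true tree with some edges contracted and then resolved at random. Both kinds of error respect the symmetry of the coalescent, and this implies consistency (Theorem 1).

Several ingredients come from earlier work. The symmetry argument extends those of Allman et al. (2011) and Roch and Warnow (2015). Our single-site quartet statistic is a linear invariant in the sense of Lake (1987), and CASTER uses statistics of this kind under the coalescent. We also use Fourier analysis on trees (Hendy and Penny 1989; Evans and Speed 1993), the random cluster description of substitution (Casanellas and Steel 2017), and leaf insertion by triplet queries (Kannan et al. 1996). Producing a prescribed output law from coins of unknown bias is the theme of Bernoulli factories (Keane and O'Brien 1994).

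## Recommendations

Under the models considered here, the inconsistency of ASTRAL on short loci can be removed by changing only the way gene trees are estimated. Thus the form of GTEE matters as well as its amount. An estimator can favor the correct topology on every triplet and still mislead, as an example below shows. Evaluations of gene tree estimators should therefore examine whether errors are symmetric between the alternative topologies.

We do not recommend our estimators for data analysis. At realistic sequence lengths their output is mostly noise, and we have not optimized the bounds. Our results give no guarantee for maximum likelihood gene trees, for the original MP-EST or BUCKy, or for NJst without a clock. We also assume that no sequences are missing and that there is no recombination within loci.

## Theoretical Results

We first give a sufficient condition for consistency. We then construct estimators that satisfy it, with and without a clock.

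### True Gene Trees

*Species tree.*—Let S be a rooted binary tree on a set L of n ≥ 4 species. Each branch is a population of positive finite length in coalescent units, and the population above the root has infinite length.

*Gene trees.*—One allele is sampled per species. Backwards in time, each pair of lineages in a population coalesces at rate 1, producing a gene tree G. Each gene has its own positive substitution rate in each population. This vector of rates has an arbitrary distribution and is independent of the coalescent process. The length |e| of an edge of G is the integral of the rate along it, and |G| is the total length. Genes are independent and identically distributed (i.i.d.).

*Sequences.*—Given G and the parameters of the gene, its ℓ sites are i.i.d. We write $\mathbb P_G$ and $\mathbb E_G$ for this conditional law, including any randomness used by the estimator. We consider two models.

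In the **clock model**, the rates of each gene make all leaves equidistant from the root, so the nodes of G have heights. Two leaves x, y agree at a site with probability $p_{xy}=\rho(h)$, where h is the height of their most recent common ancestor and ρ is strictly decreasing. The function ρ may be drawn together with the rates of the gene. For a node u of height h, we write $p_u=\rho(h)$.

The clock model includes every irreducible, stationary, reversible substitution process. Indeed, for rate matrix Q and stationary law π, the function $\rho(h)=\sum_i\pi_i(e^{2hQ})_{ii}$ is a constant plus a positive combination of decaying exponentials. It also allows i.i.d. rates across sites that are not almost surely zero.

In the **Jukes–Cantor model**, the rates are unrestricted. Identify the nucleotides with $\mathbb F_2^2$. After a fixed rescaling of lengths, a site is generated by deleting each edge independently with probability $1-\exp(-|e|)$ and giving each component an independent uniform state (Casanellas and Steel 2017).

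### Estimated Gene Trees and Regrafting

For a tree T and a set X of three or four leaves, $T|_X$ is the induced topology. It is rooted when |X| = 3 and unrooted when |X| = 4. The *internal path* of X is the path of T corresponding to the internal edge of $T|_X$, with the root of T suppressed when |X| = 4. Let $k_X(T)$ be its number of edges. For each of the three topologies t on X, put

$$I_t(T)=\mathbf 1\{T|_X=t\},\qquad J_t(T)=k_X(T)\,I_t(T).$$

We write $\hat T$ for the estimated gene tree and U for the uniform law on binary trees, rooted or unrooted according to context. The point mass at the topology of T is $\delta_T$.

*Triplet-faithfulness is not enough for full trees.*—Roch and Warnow call a GTEE model triplet-faithful if it favors the true topology on every triplet. Consider the following model for n = 4. It returns a balanced gene tree correctly. Given a caterpillar, it returns the true tree with probability 1/2 and a uniform tree otherwise. This model is triplet-faithful and treats all labels alike.

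Let S = ((a,(c,d)),b), with a clock. Let the branch above (c,d) grow and the other internal branch shrink. In the limit, the gene tree is equally likely to be ((a,b),(c,d)), ((a,(c,d)),b) or ((b,(c,d)),a). The estimated tree then displays ab|c with probability 4/9, but displays the species triplet ac|b with probability only 5/18. By continuity, the wrong triplet also dominates for some positive finite branch lengths.

Hence Theorem 1 of Roch and Warnow does not apply when the error on a triplet depends on other taxa. Their Corollary 1 is unaffected. For full trees we need a further condition.

*Regrafting.*—Fix X, and let z be the lowest vertex of S with at least three leaves of X below it. Label X so that $S|_X$ is ab|c or ab|cd, with a, b, c below z. Let $\mathcal D_X$ be the event that no two lineages from X coalesce below z.

On $\mathcal D_X$, the lineages of a, b, c are distinct when they enter the population above z. A *regrafting* cuts them at that point and reattaches the three subtrees, with any other taxa they carry, to the three loose ends in a permuted order. A function of the gene tree is *X-invariant* if no such regrafting changes it.

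**Lemma 1** (Invariants). *The following are X-invariant: the total length |G|; the length of the subtree spanned by X; and the multiset of lengths of the edges on the internal path of X. In the clock model, so are the multiset of node heights of G and the unlabeled rooted weighted tree spanned by X.*

*Proof.* Regrafting preserves all lineage segments and coalescence events, and changes only how three segments are joined. This proves the claims about |G| and the heights.

The subtree spanned by X consists of the three paths from a, b, c up to the cut, which are merely reattached, and a remainder that is unchanged. Under the clock, these three paths have equal lengths.

Finally, any coalescence between two lineages from X involves the lineage of a, b or c. On $\mathcal D_X$ it therefore occurs above z. The internal path joins two such events, so it lies entirely above the cut and is unchanged. ∎

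Let F be I or J. We call an estimator *regraft-faithful for F on X* if, for all three topologies t,

$$\mathbb E_G[F_t(\hat T)]=c+w\,\mathbf 1\{G|_X=t\}.\tag{1}$$

Here c and w are bounded functions of G and the parameters of the gene, neither depends on t, and w is positive and X-invariant.

### Species Tree Reconstruction

A method is consistent if its probability of returning the topology of S tends to 1 with the number of genes. For methods that use unrooted trees, we mean the unrooted topology. We consider the following methods.

- ASTRAL maximizes the number of quartets shared with the input trees. It searches either all trees, or those whose splits belong to a set containing every split of the input trees.
- Rooted Triplet consensus (RT) and Topological MP-EST return S whenever the most frequent topology on every triplet is that of S. Quartet Consensus (QC) and Unrooted Topological MP-EST do the same for quartets (Roch and Warnow 2015).
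- NJst applies neighbor joining to the average number of edges between two leaves. (Counting nodes instead gives the same result.)
- STAR, in the version considered here, applies UPGMA to the average of $2(n-\text{depth of the most recent common ancestor})$, with depth counted in edges from the root.

**Theorem 1** (Statistical consistency under regraft-faithfulness). *Apply a fixed estimator independently to each gene, and suppose that it returns every binary topology with positive probability.*

1. *If it is regraft-faithful for I on all quartets, then ASTRAL, QC and Unrooted Topological MP-EST are consistent.*
2. *If it is regraft-faithful for I on all triplets, then RT and Topological MP-EST are consistent.*
3. *If it is regraft-faithful for J on all quartets, then NJst is consistent.*
4. *If it is regraft-faithful for J on all triplets, then STAR is consistent.*

*Proof.* Fix X, let $t_0=S|_X$, and let $t_1,t_2$ be the other topologies. Condition on the parameters of the gene. There are two scenarios.

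*Scenario 1: $\mathcal D_X$ fails.* Two lineages from X coalesce in a population ancestral to only those two leaves of X, so $G|_X=t_0$. This scenario has positive probability.

*Scenario 2: $\mathcal D_X$ holds.* Condition also on the history below z. The coalescent treats the lineages entering the population above z symmetrically, so each of the six regraftings preserves the conditional law of G. They also preserve w, and they permute the three topologies transitively. Hence $\mathbb E[w\,\mathbf 1\{G|_X=t\};\mathcal D_X]$ does not depend on t.

Combining the two scenarios with (1), and averaging over the parameters, gives

$$\mathbb E F_{t_0}(\hat T)>\mathbb E F_{t_1}(\hat T)=\mathbb E F_{t_2}(\hat T).\tag{2}$$

By the law of large numbers, the averages over genes converge to these expectations.

For F = I, the topology of S is eventually the most frequent one on every X. This proves part 2 and the claims about QC and Unrooted Topological MP-EST. It also makes S the unique maximizer of the ASTRAL score. Since S eventually occurs among the input trees, it lies in the search space.

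For part 3, let $d_T$ count the edges between leaves. For t = ab|cd,

$$d_T(a,b)+d_T(c,d)=C_X(T)-2J_t(T),$$

where $C_X(T)$ does not depend on t. By (2), on every quartet the metric $\mathbb E\,d_{\hat T}$ has two equal pair sums and a strictly smaller one, which corresponds to $S|_X$. By the four-point theorem (Buneman 1974), it is a tree metric on the unrooted topology of S, with positive internal edges. Neighbor joining returns this topology on all sufficiently close matrices (Atteson 1999).

For part 4, let t = ab|c. The depth of the common ancestor of a and b equals that of the common ancestor of a, b, c plus $J_t(T)$. By (2), the expected STAR matrix is an ultrametric whose rooted binary tree is S. UPGMA returns S on all sufficiently close matrices. ∎

### A Test with an Exactly Centered Outcome

Both constructions use an integer m ≥ 0, determined by n and ℓ, and the constants

$$N=(2n-3)!!,\qquad \varepsilon=\frac1{m+2},\qquad \eta=\frac{\varepsilon}{2^{n+2}N}.$$

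Here N is the number of rooted binary trees. In both cases, $\hat T$ is drawn from

$$\varepsilon A+\varepsilon U+(1-2\varepsilon)\nu,\tag{3}$$

where A is computed from the first site and ν from the whole alignment. When m = 0, the last term is absent. The term A will give the strict inequality w > 0 in (1), and ν will give accuracy.

A *coin* is a ±1-valued random variable. Any statistic $R\in[-1,1]$ yields a coin with the same mean: output +1 with probability (1+R)/2. Given m ≥ 1 independent coins with mean s and sum Σ, set

$$\theta=\sqrt{2m\log(2/\eta)},\qquad Z=\mathbf 1\{|\Sigma|>\theta\}.$$

Let $\beta(s)=\mathbb P(Z=1)$. The number α = β(0) is a known binomial tail probability. Define

$$\xi=\frac{Z-\alpha}{1-\alpha},\qquad \varphi(s)=\mathbb E\,\xi=\frac{\beta(s)-\alpha}{1-\alpha}.$$

**Lemma 2** (The test). *We have α ≤ η, and ξ is either 1 or a number in [−2η, 0]. The functions β and φ are even, φ(0) = 0, and 0 ≤ φ ≤ β ≤ 1. If $ms^2\ge 8\log(2/\eta)$, then φ(s) ≥ 1 − η.*

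*Proof.* Hoeffding's inequality gives α ≤ η ≤ 1/2, and hence the range of ξ. Evenness, φ(0) = 0 and φ ≤ β follow from the definitions.

For |s| < 1, averaging the likelihood ratios of s and −s against 0 gives

$$\beta(s)=\mathbb E_{0}\left[Z\cdot(1-s^2)^{m/2}\cosh(\Sigma\operatorname{artanh}s)\right].$$

Both factors are nondecreasing in |Σ|, so they are nonnegatively correlated. The second has mean 1. Thus β(s) ≥ α, which extends to |s| = 1 by continuity.

Finally, the last hypothesis says that m|s| ≥ 2θ. Hoeffding's inequality then gives 1 − β(s) ≤ η/2, so 1 − φ(s) ≤ η. ∎

Since $\log(2/\eta)=O(n\log n)+\log(m+2)$, there is an absolute constant $C_0$ such that, for 0 < s ≤ 1,

$$m\ge C_0\,s^{-2}\big(n\log n+\log(1/s)\big)\quad\Longrightarrow\quad ms^2\ge8\log(2/\eta).\tag{4}$$

### Species Tree Estimation in the Presence of a Strict Molecular Clock

In this section we work in the clock model with rooted trees, and we set $m=\lfloor \ell/(3n^3)\rfloor$.

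#### A single site

Choose a uniformly random pair of leaves {x,y}. If they agree at the first site, draw a tree from $U_{xy}$, the uniform law on trees in which they form a cherry. Otherwise draw from U. This defines A.

**Lemma 3** (One site, with a clock). *The estimator A is regraft-faithful for I and J on all triplets and quartets.*

*Proof.* Given G, the output has law

$$U+\binom n2^{-1}\sum_{\{x,y\}}p_{xy}\,(U_{xy}-U).$$

The mean of $F_t$ under U does not depend on t. If y ∉ X, deleting y from a tree drawn from $U_{xy}$ leaves $F_t$ unchanged and produces a uniform tree on the other leaves. So the mean under $U_{xy}$ does not depend on t unless {x,y} ⊂ X. In that case the mean is zero if t does not pair x with y, and otherwise it is a positive constant depending only on n, F and |X|.

Therefore $\mathbb E_G F_t=c'+c''P_t$, with c′ and c″ > 0 independent of t, where

$$P_{ab|c}=p_{ab},\qquad P_{ab|cd}=p_{ab}+p_{cd}.$$

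Under the clock, $P_t$ takes one value on the two topologies other than $G|_X$ and a larger value on $G|_X$. The difference is $p_u-p_v$ for a triplet or a caterpillar quartet, where u and v are its two lowest internal nodes. It is $p_u+p_v-2p_r$ for a balanced quartet with cherries u, v and root r. These differences are X-invariant by Lemma 1. ∎

#### Draft, padding and audit

Suppose that m ≥ 1. To *compare* a leaf pair ab with a leaf pair cd, take m sites not previously used in this procedure. At each site, form a coin from

$$\mathbf 1\{a,b\text{ agree}\}-\mathbf 1\{c,d\text{ agree}\},$$

and apply the test of Lemma 2. The coins have mean $p_{ab}-p_{cd}$.

*Step 1: Draft.*—A *query* of {a,b,c} compares every two of the pairs ab, ac, bc. The answer is ab|c if comparing ac with bc gives Z = 0 and the other two comparisons give Z = 1. The other two answers are defined symmetrically. On any other outcome, the procedure gives up.

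Order the leaves, start with the tree on the first two, and insert the others in turn. To insert x, begin at the root. At an internal node, let a and b be the first leaves below its two children, and query {a,b,x}.

- If the answer is ab|x, attach x just above the node.
- Otherwise, move to the child containing the leaf that the answer pairs with x.
- On reaching a leaf, attach x just above it.

Call the final tree T. It displays every answer, and so it determines which queries were made. By induction on the insertions, T is the topology of G if and only if every answer is correct for G.

With each answer ab|c, associate the *check* consisting of two comparisons: ab with ac, and ab with bc. Assign this check to the pair of nodes of T formed by the common ancestor of a, b and the common ancestor of a, b, c.

The triplets queried during one insertion have distinct common ancestors in T. These are the nodes visited, except that an answer ab|x corresponds to the newly created node. Hence each pair of internal nodes receives at most one check per insertion, and at most n − 2 checks in all.

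*Step 2: Padding.*—For every pair {u,v} of internal nodes of T, add checks until it has exactly n − 2. An added check consists of two comparisons between a leaf pair with most recent common ancestor u and one with most recent common ancestor v. Run each added check, together with an independent trial that succeeds with probability 1 − α. Give up unless all these comparisons give Z = 1 and all the trials succeed.

*Step 3: Audit.*—Run every check, original and added, again on unused sites. Let W be the product of the values ξ from all these comparisons, and set

$$\nu=U+W(\delta_T-U).$$

If the procedure gave up earlier, set ν = U.

There are $(n-2)\binom{n-1}{2}\le n^3/2$ checks, and each accounts for at most five comparisons over the three steps. Thus the ℓ sites suffice. By Lemma 2, $-1/N\le-2\eta\le W\le1$, so ν is a probability distribution. It is sampled by returning T with probability $1/N+W(1-1/N)$, and otherwise a uniform tree different from T.

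**Lemma 4** (Errors are uniform). *We have $\mathbb E_G\nu=(1-\Psi)U+\Psi\delta_G$, where*

$$\Psi=\prod_{\{u,v\}}\Big[(1-\alpha)\,\beta(p_u-p_v)^2\,\varphi(p_u-p_v)^2\Big]^{n-2}$$

*and the product is over all pairs of distinct internal nodes of G.*

*Proof.* Each comparison uses new sites, so it has the law described in Lemma 2 conditionally on everything before it.

Suppose that Step 3 is reached with a draft T different from the topology of G. Then some answer ab|c is wrong. Either G displays ac|b, so that $p_{ab}=p_{bc}$, or it displays bc|a, so that $p_{ab}=p_{ac}$. In both cases one factor of W has mean φ(0) = 0. The factors are conditionally independent, so the conditional mean of W is zero.

Now consider the correct draft. A query assigned to {u,v} is answered correctly with probability $(1-\alpha)\beta(p_u-p_v)^2$. An added check for {u,v} and its trial pass with the same probability. Hence Step 3 is reached with the correct draft with probability

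$$\prod_{\{u,v\}}\big[(1-\alpha)\beta(p_u-p_v)^2\big]^{n-2}.$$

The conditional mean of W is then $\prod_{\{u,v\}}\varphi(p_u-p_v)^{2(n-2)}$. The product of these two expressions is Ψ. ∎

Because β and φ are even and all pairs of nodes have the same exponent, Ψ depends on G only through its multiset of node heights. This is the purpose of the padding.

**Theorem 2** (Full gene trees under a clock). *In the clock model, the estimator (3) defined above runs in time polynomial in n and ℓ and has the following properties.*

1. *For every ℓ ≥ 1 and every species tree, ASTRAL, NJst, STAR, RT, QC and both versions of Topological MP-EST are consistent when applied to its output.*
2. *Let γ be the minimum of $|p_u-p_v|$ over distinct internal nodes of G. There is an absolute constant C such that, if γ > 0, 0 < δ < 1 and*

$$\ell\ge C\left(\frac{n^4\log(n/\gamma)}{\gamma^2}+\frac{n^3}{\delta}\right),$$

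*then the estimator returns the rooted topology of G with probability at least 1 − δ.*

*Proof.* The running time follows from the construction. By Lemma 4, ν satisfies (1) with weight w = Ψ for I and $w=\Psi\,k_X(G)$ for J. These weights are nonnegative, and they are X-invariant by Lemma 1. The term U contributes weight zero, and A contributes a positive X-invariant weight by Lemma 3. Thus (3) is regraft-faithful. It gives every tree positive probability, so part 1 follows from Theorem 1.

For part 2, the bound on ℓ gives 3ε ≤ δ and, by (4), $m\gamma^2\ge8\log(2/\eta)$. The product Ψ has at most $3n^3$ factors of the form 1 − α, β or φ, and each is at least 1 − η by Lemma 2. Since $n^3\le2^{n+2}$ and N ≥ 3,

$$\Psi\ge1-3n^3\eta\ge1-\varepsilon.$$

The success probability is at least $(1-2\varepsilon)\Psi\ge1-3\varepsilon$. ∎

The condition γ > 0 holds almost surely. Indeed, if all rates of a gene are at least r, the total coalescence rate per unit of height is at most $\binom n2/r$. The probability that two node heights lie within h of each other is therefore at most $n^3h/r$. For Jukes–Cantor sequences on a clock tree of height H, γ is at least exp(−2H) times the smallest difference between node heights.

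### Species Tree Estimation without the Strict Molecular Clock

We now work in the Jukes–Cantor model with unrooted trees, and we set $m=\lfloor\ell/(n2^n)\rfloor$. We define new versions of A and ν.

Both rely on a standard Fourier identity. Let $V=\mathbb F_2^k$. Retain each edge e of G independently with probability $\lambda_e$, and give each component an independent uniform color in V. Write $\chi_x$ for the color of leaf x. For $v\in V^L$, let v(e) be the sum of the $v_x$ on one side of e. Then

$$\mathbb E\,(-1)^{\sum_x\langle v_x,\chi_x\rangle}=\mathbf 1\Big\{\sum_xv_x=0\Big\}\prod_{e:\,v(e)\ne0}\lambda_e.\tag{5}$$

To see this, note that the left side is the probability that v sums to zero on every component. This happens exactly when the total sum is zero and v(e) = 0 on every deleted edge. A Jukes–Cantor site is the case k = 2 and $\lambda_e=\exp(-|e|)$.

#### A single site

Choose a uniformly random quartet X. For each topology t = ab|cd on X, let $h_t$ be the sign in (5) at the first site, with

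$$v_a=v_b=(1,0),\qquad v_c=v_d=(0,1),$$

and all other $v_x=0$. Let $\bar h$ be the average of the three values $h_t$.

Each t has five rootings: four caterpillars and one balanced tree. Draw one of the 15 rooted trees on X, giving each rooting of t the probability

$$\frac1{15}+\frac{h_t-\bar h}{20}\ \text{ for a caterpillar},\qquad \frac1{15}-\frac{h_t-\bar h}{20}\ \text{ for the balanced tree}.$$

These are probabilities, because $|h_t-\bar h|\le4/3$ and $\sum_t(h_t-\bar h)=0$. If n > 4, join this tree at a new root to an independent uniform rooted tree on L∖X. Then suppress the root. This defines A.

**Lemma 5** (One site, without a clock). *The estimator A is regraft-faithful for I on all quartets.*

*Proof.* In the subtree of G spanned by X, let $y_X$ be the length of the internal path and $o_X$ the total length of the four pendant paths. By (5), $\mathbb E_Gh_t$ equals $\exp(-o_X)$ if $t=G|_X$, and $\exp(-o_X-y_X)$ otherwise. Hence

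$$\mathbb E_G(h_t-\bar h)=w_X\Big(\mathbf 1\{G|_X=t\}-\frac13\Big),\qquad w_X=\exp(-o_X)\big(1-\exp(-y_X)\big).$$

The weight $w_X$ is positive, and it is X-invariant by Lemma 1.

If all 15 probabilities were 1/15, the output law would be invariant under relabeling, so every quartet topology would have probability 1/3. We compare A with this baseline. When X is chosen, the probability of t on X changes by $3(h_t-\bar h)/20$.

No other quartet is affected. Its topology depends on the rooted tree on X only if it shares three leaves with X, and then only through their rooted triplet. For t = ab|cd, the four caterpillars induce bc|a, ac|b, ab|c and ab|c on {a,b,c}, while the balanced tree induces ab|c. The signed sum therefore contains each triplet topology once. By symmetry, the same holds for every t and every triplet in X. Each triplet probability thus changes by $\sum_t(h_t-\bar h)/20=0$.

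It follows that, for every quartet X,

$$\mathbb P_G(\hat T|_X=t)=\frac13+\frac3{20}\binom n4^{-1}w_X\Big(\mathbf 1\{G|_X=t\}-\frac13\Big).\qquad∎$$

#### A statistic for each split

Let q be the power of 2 with n ≤ q < 2n. A split of L is *nontrivial* if both sides have at least two leaves.

**Lemma 6** (Split statistic). *For each nontrivial split σ there is a statistic $R_\sigma\in[-1,1]$, computed from q − 1 sites, with the following mean. If σ is not a split of G, then $\mathbb E_GR_\sigma=0$. If σ is the split of the edge e, then*

$$\mathbb E_GR_\sigma=s_e:=\frac{\exp(-q|G|/2)\,\big(\exp(q|e|/2)-1\big)}{q^2n^n}.$$

*Proof.* Take $V=\mathbb F_2^k$ with $2^k=q$. Consider the auxiliary coloring χ in (5) with $\lambda_e=\exp(-q|e|/2)$, and let Π be the partition of L into components. We estimate in turn its Fourier coefficients, its coloring probabilities, and $\mathbb P(\Pi=\sigma)$.

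Index the sites by the nonzero vectors u ∈ V. Let $\zeta_x^u\in\mathbb F_2$ be the first coordinate of the nucleotide of x at site u. For $v\in V^L$, define

$$Y_v=\prod_{u\ne0}(-1)^{\sum_x\langle u,v_x\rangle\zeta^u_x}.$$

Apply (5) to each of these independent sites. If $\sum_xv_x\ne0$, some site contributes mean zero. Otherwise, site u contributes the product of $\exp(-|e|)$ over the edges with $\langle u,v(e)\rangle=1$. A nonzero vector has inner product 1 with exactly q/2 vectors u. Therefore $\mathbb E_GY_v$ equals the Fourier coefficient (5) of the auxiliary coloring.

For each partition τ of L, fix a coloring $\chi^\tau$ whose color classes are the blocks of τ. This is possible because q ≥ n. By Fourier inversion,

$$K_\tau=q^{-n}\sum_{v\in V^L}(-1)^{\sum_x\langle v_x,\chi^\tau_x\rangle}\,Y_v$$

has mean $\mathbb P(\chi=\chi^\tau)$, and clearly $|K_\tau|\le1$.

Write π ≤ τ when π refines τ, and |π| for the number of blocks of π. Then

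$$\mathbb P(\chi=\chi^\tau)=\sum_{\pi\le\tau}q^{-|\pi|}\,\mathbb P(\Pi=\pi).$$

Let μ be the Möbius function of the partition lattice, and set

$$R_\sigma=n^{-n}\sum_{\tau\le\sigma}\mu(\tau,\sigma)K_\tau.$$

Möbius inversion gives $\mathbb E_GR_\sigma=\mathbb P(\Pi=\sigma)/(q^2n^n)$.

If τ divides the two sides of σ into i and j blocks, then $|\mu(\tau,\sigma)|=(i-1)!\,(j-1)!$. A set of size r has at most $r^r$ ordered partitions, so $\sum_{\tau\le\sigma}|\mu(\tau,\sigma)|\le n^n$. Thus $|R_\sigma|\le1$.

It remains to compute $\mathbb P(\Pi=\sigma)$. If σ is not a split of G, the subtrees spanned by its two sides intersect, so Π = σ is impossible. If σ is the split of e, these subtrees contain every edge except e. Then Π = σ exactly when e is the only deleted edge, which has probability $\exp(-q|G|/2)(\exp(q|e|/2)-1)$. ∎

#### Random contraction

Suppose that m ≥ 1. There are fewer than $2^{n-1}$ nontrivial splits, so each can be given its own m groups of q − 1 sites. For each σ, form m coins from $R_\sigma$, and let $\xi_\sigma$ be the outcome of the test in Lemma 2.

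For a set D of nontrivial splits, let $U_D$ be the uniform law on binary trees displaying all splits in D. If there is no such tree, let $U_D=U$. Define

$$\omega(D)=\prod_{\sigma\in D}\xi_\sigma\prod_{\sigma\notin D}(1-\xi_\sigma),\qquad \nu=\sum_D\omega(D)\,U_D.$$

Here ν can have negative entries, so we must check that (3) can be sampled.

**Lemma 7** (Errors are contractions). *For every alignment and every outcome of the tests, (3) is a probability distribution with positive entries. Moreover, $\mathbb E_G\nu$ is the law of the following tree: keep each internal edge e of G independently with probability $\varphi(s_e)$, contract the others, and take a uniformly random binary refinement.*

*Proof.* The weights ω(D) sum to 1. By Lemma 2,

$$\sum_D|\omega(D)|=\prod_\sigma\big(|\xi_\sigma|+|1-\xi_\sigma|\big)\le(1+4\eta)^{2^{n-1}}\le1+2^{n+2}\eta,$$

where the last step uses $2^{n+1}\eta\le1$. The negative weights therefore have total absolute value at most $2^{n+1}\eta=\varepsilon/(2N)$. Every entry of εU is at least ε/N, which proves the first claim.

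Given G, the $\xi_\sigma$ are independent. By Lemmas 2 and 6, $\xi_\sigma$ has mean zero if σ is not a split of G, and mean $\varphi(s_e)\in[0,1]$ if σ is the split of e. Hence $\mathbb E_G\,\omega(D)$ is exactly the probability that D is the set of splits kept in the stated procedure. ∎

We can now prove the main result.

**Theorem 3** (Full gene trees without a clock). *In the Jukes–Cantor model, with arbitrary rates across genes and lineages, the estimator (3) defined in this section has the following properties.*

1. *For every ℓ ≥ 1 and every species tree, ASTRAL, QC and Unrooted Topological MP-EST are consistent when applied to its output.*
2. *For every binary gene tree G with positive finite edge lengths, it returns the unrooted topology of G with probability tending to 1 as ℓ → ∞. More precisely, let f ∈ (0,1] be a lower bound on the internal edge lengths of G. There is an absolute constant C such that, for 0 < δ < 1, this probability is at least 1 − δ whenever*

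$$\ell\ge\exp\big(Cn(|G|+\log n)\big)\left(\frac{\log(2/f)}{f^2}+\frac1\delta\right).$$

*Proof.* Fix a quartet X, and draw a tree as in Lemma 7. If an edge on the internal path of X is kept, the tree displays $G|_X$. Otherwise that path contracts to one vertex, from which the four leaves lie in four different directions. A uniform refinement resolves this vertex by a uniform binary tree on its neighbors, so each topology on X has probability 1/3.

Thus, under $\mathbb E_G\nu$, the topology t has probability

$$\frac13+\psi_X\Big(\mathbf 1\{G|_X=t\}-\frac13\Big),\qquad \psi_X=1-\prod_{e}\big(1-\varphi(s_e)\big),$$

where the product is over the edges on the internal path of X.

The number $s_e$ depends only on |G| and |e|. Hence $\psi_X\ge0$ is X-invariant by Lemma 1. Adding the positive weight from Lemma 5 shows that (3) is regraft-faithful for I on all quartets. (When m = 0, Lemma 5 alone gives this.) Every tree has positive probability, so part 1 follows from Theorem 1.

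For part 2, every internal edge satisfies

$$s_e\ge\frac{f\exp(-n|G|)}{4n^{n+2}}.$$

For C large enough, the bound on ℓ gives 3ε ≤ δ and, by (4) and Lemma 2, $\varphi(s_e)\ge1-\eta$ for all these edges. All n − 3 internal edges are then kept with probability at least 1 − nη ≥ 1 − ε. By (3) and Lemma 7, the output is the topology of G with probability at least $(1-2\varepsilon)(1-\varepsilon)\ge1-\delta$. ∎
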